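# Decentralized Secure Aggregation over Generic Full-Duplex Gaussian Networks: The Optimal High-SNR Airtime and Key Rate Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation (DSA), each of $K\ge3$ honest-but-curious users must learn the sum of all inputs, and no user colluding with up to $T\le K-3$ others may learn more. The optimal rates are known for orthogonal links. We determine them for single-antenna full-duplex users sharing a real Gaussian network with fixed, globally known gains. The result holds in the high-SNR limit for almost every channel matrix, with vanishing error and leakage, and with a modulus that may grow with the SNR. Let $\tau$ be the total airtime, in units of the time needed to send one input over one link. We show that $\tau\ge 2(K-1)/K$, and that for each such $\tau$ the optimal individual and source key rates are $r(\tau)$ and $(K-1)r(\tau)$, where
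$$r(\tau)=\Big[1-\tfrac{(K-2T-2)^+}{K-T-2}\big(\tau-\tfrac{K-1}{K}\big)\Big]^+ .$$
Thus the key dealer can be removed at finite airtime exactly when $K>2T+2$. Without the security constraint, computing the sum at all users has exactly $K/(2K-2)$ degrees of freedom. The converse covers all interactive and nonlinear schemes.

## I. Introduction

Secure aggregation allows the participants in federated learning to add their model updates without disclosing them [1], [2]. Zhang *et al.* [3], [4] studied its decentralized form, in which every user broadcasts one message and every user recovers the sum. They proved that the optimal per-user communication rate, individual key rate and source key rate are $1$, $1$ and $K-1$. Later work treats regular graphs [5], groupwise keys [6] and dropouts [7].

The model of [3] keeps the $K$ broadcasts orthogonal. On a shared medium, this choice has two costs. The airtime grows linearly in $K$. Also, every user sees every message separately, so the source key rate is $K-1$ even without collusion. If users transmit together, the channel adds their signals, and a curious user sees only one mixture. However, different users hear different mixtures, while all of them want the same sum. This raises the question of how much airtime and key DSA needs on a shared medium.

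Two lines of work are closest to this question. The first assumes private noiseless links. Yi *et al.* [8] found the cost of distributing keys without a dealer. Zhou and Sun [9] bounded the rate of all-reduce, that is, of computing the sum at every node. Sun [10] characterized dealer-free interactive secure summation, including secure all-reduce. These models have no interference or overhearing.

The second line studies computation over the air. It includes compute-and-forward [11], [12], a two-transmitter two-receiver network [13], protection against eavesdroppers [14], and wireless aggregation through several servers [15]. There the receivers that compute are separate from the input holders. To our knowledge, the degrees of freedom of computing the sum at all nodes of a generic full-duplex network were not known, even without security.

We characterize the complete high-SNR region of airtime and key rates for almost every channel matrix. The proof has three parts.

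1. A neutralization scheme computes the sum everywhere in airtime $2(K-1)/K$. It aligns signals along the off-diagonal entries of an inverse channel matrix and separates them using the diagonal entries.
2. A masking argument shows that the keys need only match the entropy that this scheme leaks. They may come from a dealer, from the channel, or from both.
3. A converse shows that no interactive scheme improves the resulting tradeoff.

We use monomial and real interference alignment [16], [17], as applied to computation in [12]. Monomials in the entries of an inverse channel appear in aligned network diagonalization [18]. Our error correction uses the syndrome idea of Körner and Marton [19], and our masking is a form of privacy amplification [20]. The converse follows the outline of [10]: a user's transcript determines its input, and one then averages over coalitions. We extend that outline to superposed noisy signals and arbitrary correlated keys.

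## II. Problem Formulation

Let $K\ge3$ and $0\le T\le K-3$. Logarithms are binary, $[K]=\{1,\dots,K\}$, and $x^+=\max\{x,0\}$. A set in a subscript denotes a tuple, and an omitted user index denotes all users.

At channel use $i\in[n]$, User $k$ sends $X_k(i)\in\mathbb R$ and receives
$$Y_k(i)=\sum_{j\ne k}h_{kj}X_j(i)+N_k(i).\tag{1}$$
The noises are i.i.d. $\mathcal N(0,1)$. The matrix $\mathbf H=(h_{kj})$ has zero diagonal, is fixed, and is known to all users. Each user satisfies $\frac1n\sum_i\mathbb E X_k(i)^2\le P$. Put $\rho=\frac12\log P$.

The inputs $W_1,\dots,W_K$ are independent and uniform on a finite abelian group of size $2^L$, and $S=\sum_kW_k$. The scheme may choose the group. Ours uses $\mathbb F_p^\ell$, with a prime $p$ that grows with $P$. The converse holds for every group.

A dealer draws a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ bits and privately gives User $k$ a function $Z_k$ of it, of at most $L_Z$ bits. User $k$ has private coins $\Gamma_k$, and all users see public coins $\Omega$. The inputs, source key, coins and noises are mutually independent.

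The signal $X_k(i)$ is any function of $(W_k,Z_k,\Gamma_k,\Omega)$ and $Y_k(1),\dots,Y_k(i-1)$. The view of User $k$ is $V_k=(W_k,Z_k,\Gamma_k,Y_k(1),\dots,Y_k(n))$, and its estimate $\hat S_k$ is a function of $(V_k,\Omega)$.

**Security model.** Users follow the protocol. A user and its colluders form a coalition $\mathcal C$ of at most $T+1$ users. Along a sequence of schemes with $L\to\infty$, we require
$$\text{[Recovery]}\qquad \Pr(\hat S_k\ne S)\to0\quad\text{for all }k,\tag{2}$$
$$\text{[Security]}\qquad I(W;V_{\mathcal C}\mid W_{\mathcal C},S,\Omega)\to0\quad\text{for all }|\mathcal C|\le T+1.\tag{3}$$

A triple $(\tau,R_Z,R_{Z_\Sigma})$ is *achievable* if, for every $\epsilon>0$ and all sufficiently large $P$, there is such a sequence with
$$\frac{n\rho}{L}\le\tau+\epsilon,\qquad \frac{L_Z}{L}\le R_Z+\epsilon,\qquad \frac{L_{Z_\Sigma}}{L}\le R_{Z_\Sigma}+\epsilon .$$
The set of achievable triples is $\mathcal R^*$. The airtime $\tau$ includes all channel uses spent on generating keys, and $1/\tau$ is the number of degrees of freedom. The scheme of [3] with time division achieves $(K,1,K-1)$.

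Throughout, we write
$$t=T+1,\qquad d=K-t-1\ge1 .$$

## III. Main Result

**Theorem 1.** *Let $K\ge3$ and $0\le T\le K-3$. For Lebesgue-almost every $\mathbf H$,*
$$\mathcal R^*=\left\{(\tau,R_Z,R_{Z_\Sigma})\ \middle|\ \tau\ge\frac{2(K-1)}K,\quad R_Z\ge r(\tau),\quad R_{Z_\Sigma}\ge(K-1)\,r(\tau)\right\},$$
*where*
$$r(\tau)=\left[1-\frac{(K-2T-2)^+}{K-T-2}\left(\tau-\frac{K-1}{K}\right)\right]^+ .$$
*If the security constraint is dropped, the minimum airtime is still $2(K-1)/K$, with or without keys.*

Section IV proves achievability, and Section V proves the converse. The theorem has three consequences.

1. *Minimum airtime.* If $K>2t$, the optimal source key rate at $\tau=2(K-1)/K$ is
$$\frac{t(K-1)(K-2)}{K(K-t-1)}.$$
For fixed $T$ this tends to $T+1$ as $K$ grows, whereas orthogonal broadcasts require $K-1$.

2. *No dealer.* If $K>2t$, the minimum airtime without keys is
$$\frac{K-1}{K}+\frac{K-T-2}{K-2T-2}.$$
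At this point our scheme uses no dealer at all. For $T=0$ the value is $2-1/K$.

3. *No honest majority.* If $K\le2t$, the key rates $1$ and $K-1$ of [3] remain necessary at every finite airtime, despite interaction, jamming and private coins.

Some channel matrices must be excluded. If all gains equal one, every user hears the plain sum of the other signals, and lattice computation [11] with the keys of [3] gives airtime $1$.

## IV. Proposed Scheme

### A. Motivating Example

**Example 1** ($K=3$, $T=0$). This example only counts dimensions. The exact construction follows it.

Split the input of User $k$ into three pieces $u_{k,1},u_{k,2},u_{k,3}$, and let $\sigma_l=\sum_ku_{k,l}$. A user can add any multiple of its own signal to what it hears. We may therefore replace $\mathbf H$ by a matrix $\hat{\mathbf H}$ with a diagonal of our choice. Let $\mathbf G=(g_{kl})=\hat{\mathbf H}^{-1}$.

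User $k$ solves the two equations
$$h_{lk}x_k+g_{lk}b_k=u_{k,l},\qquad l\ne k,$$
for two piece-sized unknowns $x_k$ and $b_k$. All users send their $x_k$ together, in airtime $1/3$. User $l$ adds $u_{l,l}-g_{ll}b_l$ to what it hears and obtains entry $l$ of $\sigma-\mathbf Gb$.

All users then send these entries together. The channel undoes $\mathbf G$, so User $k$ obtains $(\hat{\mathbf H}\sigma)_k-b_k$ and cancels its own $b_k$. The remaining signal carries the three pieces of the sum and takes airtime $1$. The total is $4/3$.

Beyond the sum, a user observes only the first signal, of size $1/3$. This can be masked by dealer keys of rate $1/3$, or by keys generated in extra airtime $1/3$. Mixing the two gives $\tau+R_Z=5/3$. $\lozenge$

To make this exact, multiplication by gains must barely enlarge a piece, yet the pieces in $(\hat{\mathbf H}\sigma)_k$ must be separable.

### B. Two Transmission Modes

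Let $\gamma=K(K-1)$. Let $\mathcal V_s(h)$ be the polynomials in the $\gamma$ variables $h_{kj}$, $k\ne j$, in which every exponent is less than $s$. Such a polynomial has $s^\gamma$ coefficients. Define $\mathcal V_s(g)$ likewise, using only the *off-diagonal* variables $g_{kj}$. Polynomials are formal until they are transmitted, when they are evaluated at the actual matrices.

For an integer $s\ge3$, put
$$m=Ks^\gamma,\qquad s'=\lfloor m^{1/\gamma}\rfloor,\qquad m_1=(s'-1)^\gamma,\qquad m_2=(s'-2)^\gamma .$$
Both $m_1/m$ and $m_2/m$ tend to $1$ as $s\to\infty$.

We will implement two noiseless operations. Their input coefficients lie in $\{0,\dots,p-1\}$, and their output coefficients are integers in $[0,Kp)$.

- **Mode I.** Each User $j$ supplies $x_j\in\mathcal V_{s'-1}(h)$. User $k$ obtains $y_k=\sum_{j\ne k}h_{kj}x_j\in\mathcal V_{s'}(h)$.
- **Mode II.** Each User $l$ supplies $a_l\in\mathcal V_s(g)$ and $b_l\in\mathcal V_{s-1}(g)$. Every user obtains all $K$ polynomials
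$$\sigma_l=a_l+\sum_{k\ne l}g_{lk}b_k\in\mathcal V_s(g).\tag{4}$$

In either mode, a user obtains at most $m$ coefficients. Mode II rests on the following fact.

**Lemma 1.** *For each $k$, the $m$ rational functions $(\mathbf G^{-1})_{kl}\,\mu(\mathbf G)$, where $l\in[K]$ and $\mu$ is a monomial of $\mathcal V_s(g)$, are linearly independent over $\mathbb R$.*

*Proof.* Suppose $\sum_lc_l\operatorname{adj}(\mathbf G)_{kl}=0$, where the $c_l$ are polynomials in the off-diagonal entries. Regard this as a polynomial identity in the diagonal entries.

The highest-degree term of $\operatorname{adj}(\mathbf G)_{kk}$ is $\prod_{j\ne k}g_{jj}$. For $l\ne k$, the highest-degree term of $\operatorname{adj}(\mathbf G)_{kl}$ is $-g_{kl}\prod_{j\ne k,l}g_{jj}$. Comparing terms of degree $K-1$ gives $c_k=0$. The remaining terms of degree $K-2$ involve distinct diagonal monomials, so every $c_l$ vanishes. ∎

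We also use a theorem of Kleinbock and Margulis [21]. If $1,f_1,\dots,f_e$ are real analytic and linearly independent on a connected open set, then for almost every $x$ and every $\epsilon>0$, the inequality $|q_0+\sum_iq_if_i(x)|<\|q\|_\infty^{-e-\epsilon}$ has finitely many integer solutions.

Now take at most $m$ linearly independent rational functions $f_i$. Divide by one of them and apply the theorem with $\epsilon=1$. Since a nonzero integer combination vanishes only on a null set, for almost every $x$ there is $c>0$ such that
$$\Big|\sum_iq_if_i(x)\Big|\ge c\,\|q\|_\infty^{-m}\quad\text{for all integer vectors }q\ne0.\tag{5}$$

**Lemma 2.** *For almost every $\mathbf H$, every $s\ge3$ and all large $P$, there are a prime $p$ with $\rho=(m+2)\log p+O(1)$ and a number $\delta'$, tending to $0$ as $P\to\infty$, with the following properties.*

*For large $n'$, a batch of $n'$ uses of either mode can be implemented in $(1+\delta')n'$ channel uses, with failure probability exponentially small in $n'$. The implementation broadcasts at most $\delta'n'\rho$ check bits, which are functions of the mode inputs. The signals received by a user are functions of its own mode inputs and outputs, the check bits, and its noise.*

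*Proof.* Apply (5) to the monomials of $\mathcal V_{s'}(h)$ and to the families in Lemma 1. Matrix inversion preserves null sets. By Fubini's theorem, for almost every $\mathbf H$ there is $\theta\in\mathbb R^K$ such that all these bounds hold with
$$\hat{\mathbf H}=\mathbf H+\operatorname{diag}(\theta),\qquad \mathbf G=\hat{\mathbf H}^{-1}.$$
Choose a prime $p$ between $\frac12P^{1/(2m+4)}$ and $P^{1/(2m+4)}$. Let $\Delta=c_1\sqrt P/p$, where $c_1>0$ is independent of $P$ and small enough for the following signals to have power at most $P$.

In Mode I, User $j$ sends $\Delta x_j$, so $Y_k=\Delta y_k+N_k$. In Mode II, User $l$ sends $X_l=\Delta(a_l-g_{ll}b_l)$. By (4), $X=\Delta(\sigma-\mathbf Gb)$, so $\hat{\mathbf H}X=\Delta(\hat{\mathbf H}\sigma-b)$. User $k$ can therefore form
$$Y_k+\theta_kX_k+\Delta b_k=\Delta\sum_l(\mathbf G^{-1})_{kl}\,\sigma_l+N_k .$$
By (5), in either mode distinct output arrays give signal points at distance at least $\Delta c(Kp)^{-m}\ge c_2p$. Nearest-point decoding is correct unless $|N_k|\ge c_2p/2$. These events are independent across uses, and their probability $\delta$ tends to $0$ as $P\to\infty$. Except with exponentially small probability, each user errs in at most $2\delta n'$ uses.

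To remove these errors, take a prime $p'\in[Kp,2Kp]$. The Gilbert–Varshamov bound gives a linear code of length $n'$ over $\mathbb F_{p'}$ that corrects $2\delta n'$ errors and has syndromes of at most $(4\delta\log p'+1)n'+\log p'$ bits. For each of its at most $2m$ input coefficients, every user broadcasts the syndrome of that coefficient's $n'$ values.

Each output coefficient is a fixed sum of input coefficients. A receiver can thus compute the syndrome of each output sequence and correct it. The syndromes total $o(\rho)n'$ bits as $P\to\infty$. Since all gains are nonzero, they can be sent by time division, using ordinary Gaussian channel codes of rate $\rho-O(1)$ with exponentially small error probability. ∎

### C. General Scheme

Fix $\kappa,r\ge0$ such that
$$\frac{(K-2t)^+}{d}\Big(\kappa+\frac{K-1}K\Big)+r>1.\tag{6}$$
Each input consists of $B$ blocks of $sm$ symbols of $\mathbb F_p$. Thus $\ell=Bsm$ and $L=\ell\log p$. We take $s$ large, then $P$ large, and finally let $B\to\infty$. The symbol $\eta$ denotes quantities that become arbitrarily small in this order of limits. We may assume $p>K+1$.

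Local computations are over $\mathbb F_p$, and mode inputs are lifted to $\{0,\dots,p-1\}$. There are three rounds, each implemented as one batch by Lemma 2.

Both modes are unchanged when the users and variables are renamed together. Each use in Round 1, and each block in Rounds 2 and 3, is run under its own public, uniformly random relabeling of the users. We describe the rounds in the relabeled indices.

**Round 1: keys and masks.** The dealer supplies $\lceil r\ell\rceil$ independent uniform zero-sum vectors in $\mathbb F_p^K$, one coordinate to each user, as in [3].

The users also run Mode I $\lceil\kappa Bs\rceil$ times with independent uniform $x_j$. Consider the $m_2$ monomials whose exponents all lie in $\{1,\dots,s'-2\}$. In each use, User $j\ne1$ keeps the coefficients of $h_{1j}x_j$ on these monomials. User 1 keeps the corresponding coefficients of $-y_1$ modulo $p$. The kept vectors sum to zero, and $x_1$ serves as a jamming signal.

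Let $z_k$ be the column of all dealt and kept symbols of User $k$. With a public uniform matrix $\mathbf M$ over $\mathbb F_p$ having $\ell$ rows, User $k$ forms
$$u_k=W_k+\mathbf Mz_k.\tag{7}$$

**Round 2: partial aggregation.** View one block of $u_k$ as $(u_{k,l})_{l\in[K]}$ with $u_{k,l}\in\mathcal V_s(g)^s$. Put
$$n_1=\Big\lceil s\big((K-1)s^\gamma-(s-1)^\gamma\big)/m_1\Big\rceil,\qquad\text{so that}\quad \frac{n_1}{s}\to\frac{K-2}{K}.$$

**Lemma 3.** *There are $\mathbb F_p$-linear maps $\Lambda_l:\mathcal V_{s'}(h)^{n_1}\to\mathcal V_s(g)^s$, $l\in[K]$, such that for every $k$ and every right-hand side, the system*
$$\Lambda_l(h_{lk}x_k)+g_{lk}b_k=u_{k,l},\qquad l\ne k,\tag{8}$$
*has a solution $x_k\in\mathcal V_{s'-1}(h)^{n_1}$, $b_k\in\mathcal V_{s-1}(g)^s$.*

*Proof.* Choose the $\Lambda_l$ independently and uniformly, and fix $k$. The map $b\mapsto(g_{lk}b)_{l\ne k}$ is injective. Its image therefore has codimension $s((K-1)s^\gamma-(s-1)^\gamma)\le n_1m_1$.

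Multiplication by $h_{lk}$ is also injective. Hence $x\mapsto(\Lambda_l(h_{lk}x))_{l\ne k}$ is a uniformly random linear map on a space of dimension $n_1m_1$. It fails to map onto the quotient by that image with probability at most $1/(p-1)$. A union bound over $k$ finishes the proof. ∎

User $k$ solves (8) by a fixed rule and supplies $x_k$ to $n_1$ uses of Mode I. User $l$ then computes $a_l=u_{l,l}+\Lambda_l(y_l)$ modulo $p$.

**Round 3: neutralization.** The users supply $(a_l,b_l)$ to $s$ uses of Mode II per block.

#### 1) Input Sum Recovery

By (4) and (8),
$$\sigma_l\equiv u_{l,l}+\sum_{k\ne l}\big(\Lambda_l(h_{lk}x_k)+g_{lk}b_k\big)\equiv\sum_ku_{k,l}\pmod p .$$
Every user thus learns $\sum_ku_k$. This equals $S$ because $\sum_kz_k=0$.

#### 2) Performance

The scheme uses the modes $\lceil\kappa Bs\rceil+Bn_1+Bs$ times, and $L=Bsm\log p$. By Lemma 2, its rates tend to
$$\tau=\kappa+\frac{K-2}{K}+1=\kappa+\frac{2(K-1)}K,\qquad R_Z=r,\qquad R_{Z_\Sigma}=(K-1)r .$$
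Given $\tau\ge2(K-1)/K$, the corresponding $\kappa$ and $r=r(\tau)$ satisfy (6) with $\ge$. An arbitrarily small increase of $\kappa$ if $K>2t$, or of $r$ otherwise, makes the inequality strict. So it remains to prove security under (6). If security is not required, Round 1 is omitted.

#### 3) Proof of Security

Fix a coalition $\mathcal C$ of size $t$. The same proof covers smaller coalitions, because $(K-2t)^+/(K-t-1)$ is nonincreasing in $t$. We analyze the ideal execution in which all mode outputs are correct. It differs from the real one with probability exponentially small in $B$.

Let $E$ consist of the coalition's dealt symbols, its Round 1 variables $(x_{\mathcal C},y_{\mathcal C})$, and the Round 1 relabelings. Let $O$ consist of $u_{\mathcal C}$, the Round 2 outputs $y_{\mathcal C}$, all $\sigma_l$, and the block relabelings. Let $E'$ and $O'$ also include the check bits of the respective rounds.

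Since $W$ is uniform, (7) makes $u$ uniform and independent of $(z,E',\mathbf M)$. Hence
$$(u,O'),\quad(z,E'),\quad\mathbf M\quad\text{are mutually independent.}\tag{9}$$
By Lemma 2, $(V_{\mathcal C},S,\Omega)$ can be generated from $(O',E',\mathbf M)$ and independent noise.

*Step 1: total entropies.* We have $H(u\mid u_{\mathcal C},\sum_ku_k)=dL$. In each block, $y_{\mathcal C}$ has at most $tn_1m\log(Kp)$ bits. Given the sum modulo $p$, the $\sigma_l$ have at most $sm\log K$ bits. Since $d-t(K-2)/K=(K-2t)(K-1)/K$, and entropy is nonnegative,
$$H(u\mid O)\ge(\alpha d-\eta)L,\qquad \alpha=\frac{(K-2t)^+(K-1)}{Kd}.\tag{10}$$

In one use of Round 1,
$$H(x\mid x_{\mathcal C},y_{\mathcal C})\ge(K-t)m_1\log p-tm\log(Kp).$$
The kept symbols determine all but $m_1-m_2$ coefficients of each $x_j$ with $j\ne1$. Given all these $x_j$, the coalition knows $x_1$: either it contains User 1, or any one of its outputs reveals $x_1$. Thus, given $(x_{\mathcal C},y_{\mathcal C})$, the kept symbols have entropy at least
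$$\big((K-t)m_1-(K-1)(m_1-m_2)\big)\log p-tm\log(Kp)\ge(K-2t-\eta)\,m\log p .$$
Each dealt vector contributes $d\log p$. Therefore
$$H(z\mid E)\ge(\beta d-\eta)L,\qquad\beta=\frac{\kappa(K-2t)^+}{d}+r.\tag{11}$$
Condition (6) says that $\nu:=(\alpha+\beta-1)/3$ is positive.

*Step 2: the entropy is spread evenly.* Let $\mathcal Q_0$ be the $d$-dimensional space of vectors $(\lambda_k)_{k\notin\mathcal C}$ over $\mathbb F_p$ whose entries sum to zero. For a subspace $\mathcal Q\subseteq\mathcal Q_0$, write
$$\mathcal Qu=\Big(\sum_{k\notin\mathcal C}\lambda_ku_k\Big)_{\lambda\in\mathcal Q},$$
and define $\mathcal Qz$ and $\mathcal QW$ likewise. Since $p>K$, the space $\mathcal Q_0$ and the all-ones vector span all coefficient vectors. So $u$ corresponds bijectively to $(u_{\mathcal C},\sum_ku_k,\mathcal Q_0u)$, and similarly for $z$ and $W$.

**Lemma 4.** *For every subspace $\mathcal Q\subseteq\mathcal Q_0$,*
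$$H(\mathcal Qu\mid O)\ge\frac{\dim\mathcal Q}{d}H(u\mid O),\qquad H(\mathcal Qz\mid E)\ge\frac{\dim\mathcal Q}{d}H(z\mid E).$$

*Proof.* The function $f(\mathcal Q)=H(\mathcal Qu\mid O)$ is submodular on subspaces. Because of the random relabelings, it is invariant under permutations of the users outside $\mathcal C$.

Let $c=\min_{\mathcal Q\ne0}f(\mathcal Q)/\dim\mathcal Q$. Then $f-c\dim$ is nonnegative and submodular, so the subspaces on which it vanishes are closed under sums. Their total sum is a nonzero, permutation-invariant subspace on which it vanishes.

Any nonzero vector of this subspace has two unequal entries, since $p>K$. Subtracting the vector with those entries swapped gives a nonzero multiple of a difference of two unit vectors. The permutations of that difference span $\mathcal Q_0$. Hence $cd=f(\mathcal Q_0)=H(u\mid O)$. The proof for $z$ is identical. ∎

Choose $s$ and $P$ so that $\eta\le\nu/4$ in (10) and (11), and so that there are at most $\nu L/4$ check bits.

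The variable $-\log\Pr(\mathcal Qu\mid O)$ is a sum of independent bounded terms, one per block. By Hoeffding's inequality, it falls more than $\nu L/4$ below its mean with exponentially small probability. The conditional probability of the check bits given $O$ is at least $2^{-\nu L/2}$, except with probability $2^{-\nu L/4}$. Outside that event, conditioning on them increases any probability by a factor of at most $2^{\nu L/2}$.

The same reasoning applies to $z$. The number of subspaces does not depend on $B$. So, except with exponentially small probability, the realized values satisfy
$$\Pr(\mathcal Qu\mid O')\le2^{-(\alpha\dim\mathcal Q-\nu)L},\qquad\Pr(\mathcal Qz\mid E')\le2^{-(\beta\dim\mathcal Q-\nu)L}\tag{12}$$
for all $\mathcal Q\ne0$.

*Step 3: masking.* Fix a basis of $\mathcal Q_0$, so that $\mathcal Q_0u$ and $\mathcal Q_0z$ are matrices with $d$ columns. Then
$$\mathcal Q_0W=\mathcal Q_0u-\mathbf M\,\mathcal Q_0z .$$
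Fix $(O',E')$. Let $\mu_1$ and $\mu_2$ be the conditional laws of these two matrices, after deleting the values that violate (12). Let $\pi_{\mathbf M}$ be the image of $\mu_1\times\mu_2$ under $(A_1,A_2)\mapsto A_1-\mathbf MA_2$. By (9), this is the conditional law of $\mathcal Q_0W$, apart from the deleted mass.

Write $\hat\mu(\Xi)=\sum_A\mu(A)\exp(2\pi\mathrm i\operatorname{tr}(\Xi^{\mathsf T}A)/p)$. Then
$$|\hat\pi_{\mathbf M}(\Xi)|=|\hat\mu_1(\Xi)|\,|\hat\mu_2(\mathbf M^{\mathsf T}\Xi)| .$$
If $\Xi$ has row space $\mathcal Q\neq0$, the rows of $\mathbf M^{\mathsf T}\Xi$ are independent and uniform in $\mathcal Q$. Parseval's identity and (12) give
$$\mathbb E_{\mathbf M}|\hat\mu_2(\mathbf M^{\mathsf T}\Xi)|^2=\sum_v\mu_2(\mathcal Qz=v)^2\le2^{-(\beta\dim\mathcal Q-\nu)L}$$
and
$$\sum_{\Xi:\text{ rows in }\mathcal Q}|\hat\mu_1(\Xi)|^2=2^{L\dim\mathcal Q}\sum_v\mu_1(\mathcal Qu=v)^2\le2^{((1-\alpha)\dim\mathcal Q+\nu)L}.$$
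Grouping the nonzero $\Xi$ by row space, we obtain
$$\mathbb E_{\mathbf M}\sum_{\Xi\ne0}|\hat\pi_{\mathbf M}(\Xi)|^2\le\sum_{\mathcal Q\ne0}2^{(2\nu-3\nu\dim\mathcal Q)L}=O(2^{-\nu L}).$$

By the Cauchy–Schwarz inequality, the sum over $\Xi\ne0$ bounds the squared $\ell_1$ distance between $\pi_{\mathbf M}$ and the uniform measure of the same mass. Restore the deleted mass and return to the real execution. We find that $\mathcal Q_0W$ is exponentially close in total variation to being uniform and independent of $(V_{\mathcal C},S,\Omega)$.

Its alphabet has logarithmic size $dL$, which is linear in $B$. Continuity of entropy therefore gives
$$I(W;V_{\mathcal C}\mid W_{\mathcal C},S,\Omega)=dL-H(\mathcal Q_0W\mid V_{\mathcal C},S,\Omega)\to0 .$$
This proves (3) and completes achievability.

## V. Converse

Fix $P\ge1$ and a sequence of schemes satisfying (2). Security is used only in Lemma 9. All information quantities are conditioned on $\Omega$. We write $a\lesssim b$ if
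$$a\le b+cn+o(L),$$
where $c$ depends only on $K$ and $\mathbf H$. In particular, $c$ does not depend on $P$ or on the schemes.

### A. Generic Channels and Discretization

In the space of linear forms on $\mathbb R^K$, define
$$\mathcal P_k=\operatorname{span}\Big\{x_k,\ \sum_{j\ne k}h_{kj}x_j\Big\},\qquad\mathcal P_{\mathcal A}=\sum_{k\in\mathcal A}\mathcal P_k .$$
The plane $\mathcal P_k$ describes what User $k$ sends and hears. Let $v=\lfloor K/2\rfloor$.

**Lemma 5.** *(a) For almost every $\mathbf H$, all off-diagonal gains are nonzero and $\dim\mathcal P_{\mathcal A}=\min\{2|\mathcal A|,K\}$ for all $\mathcal A$.*

*(b) If $K$ is odd, there are $v$-element sets $\mathcal A_1,\dots,\mathcal A_K$ such that, for almost every $\mathbf H$ and every permutation $\omega$ of $[K]$, the hyperplanes $\mathcal P_{\omega(\mathcal A_j)}$ have zero intersection. If $K\ge5$, the sets can be chosen inside $[K-1]$.*

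*Proof.* (a) The dimension is $|\mathcal A|$ plus the rank of the submatrix $\mathbf H_{\mathcal A,\mathcal A^c}$. This submatrix has full rank almost everywhere.

(b) For $|\mathcal A|=v$, the signed maximal minors of the $K-1$ generators of $\mathcal P_{\mathcal A}$ give a normal vector whose entries are polynomials in $\mathbf H$.

Take $|\mathcal B|=v-1$ and distinct $a,b,c\notin\mathcal B$. Consider the special channel in which $a,b,c$ hear only $b,c,a$, respectively, and each user of $\mathcal B$ hears only its own distinct partner among the remaining $v-1$ users. The normals for $\mathcal B\cup\{a\}$, $\mathcal B\cup\{b\}$ and $\mathcal B\cup\{c\}$ are then nonzero multiples of three distinct coordinate vectors. They are therefore independent for almost every $\mathbf H$. Comparing dimensions gives
$$\mathcal P_{\mathcal B\cup\{a\}}\cap\mathcal P_{\mathcal B\cup\{b\}}\cap\mathcal P_{\mathcal B\cup\{c\}}=\mathcal P_{\mathcal B}.$$
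For $K=3$, this is the claim.

For $K\ge5$, each such $\mathcal B\subseteq[K-1]$ leaves $v+1\ge3$ other users in $[K-1]$. So the intersection of all $\mathcal P_{\mathcal A}$ with $\mathcal A\subseteq[K-1]$ and $|\mathcal A|=v$ lies in every such $\mathcal P_{\mathcal B}$. By (a), any $v$ planes form a direct sum, so $\bigcap_{a\in\mathcal A}\mathcal P_{\mathcal A\setminus\{a\}}=0$. The intersection is thus zero, and some $K$ of the normals are independent. Their determinant is a nonzero polynomial in $\mathbf H$, as is each relabeled version of it. ∎

Fix an $\mathbf H$ with these properties. Define
$$A_{kj}(i)=\lfloor h_{kj}X_j(i)\rfloor,\qquad A_k(i)=\sum_{j\ne k}A_{kj}(i).$$
The *transcript* of User $k$ is
$$\Pi_k=\big((A_{lk}(i))_{l\ne k},\ A_k(i)\big)_{i\in[n]} .$$
An integer variable with second moment $M$ has entropy at most $\frac12\log(2\pi e(M+\frac1{12}))$. So all transcript entropies are finite, and
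$$H(A_k(1),\dots,A_k(n))\lesssim n\rho,\qquad H(\Pi_k\mid V_k)\lesssim0.\tag{13}$$
The first bound uses the power constraint and concavity. The second holds because $V_k$ determines $X_k$, and $A_k(i)-\lfloor Y_k(i)\rfloor$ has bounded second moment.

For each of the finitely many subspaces $\mathcal P$ used below, fix a basis. Let $[\mathcal P]$ be the array of integer parts of the basis forms, evaluated at $X(1),\dots,X(n)$.

If a form is a linear combination of other forms, their integer parts determine its integer part up to boundedly many choices. Consequently, $\Pi_{\mathcal A}$ and $[\mathcal P_{\mathcal A}]$ determine each other up to $O(n)$ bits. Likewise, each of $[\mathcal P]$ and $[\mathcal P']$ determines $[\mathcal P\cap\mathcal P']$ up to $O(n)$ bits, and together they determine $[\mathcal P+\mathcal P']$ up to $O(n)$ bits. For any conditioning variable $\Psi$, it follows that
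$$H([\mathcal P+\mathcal P']\mid\Psi)+H([\mathcal P\cap\mathcal P']\mid\Psi)\lesssim H([\mathcal P]\mid\Psi)+H([\mathcal P']\mid\Psi).\tag{14}$$

To handle feedback, split the noise into $K$ independent $\mathcal N(0,1/K)$ terms,
$$N_k(i)=N_k'(i)+\sum_{j\ne k}N_{kj}(i).$$
Let $F$ be the collection of all variables
$$F_{kj}(i)=h_{kj}X_j(i)-A_{kj}(i)+N_{kj}(i).$$
Put $U_k=(W_k,\Gamma_k,N'_k(1),\dots,N'_k(n))$, and let $U_{-k}$ denote the other users' $U_j$. Since
$$Y_k(i)=A_k(i)+\sum_{j\ne k}F_{kj}(i)+N_k'(i),\tag{15}$$
the tuple $(U_k,Z_k,\Pi_k,F)$ determines $V_k$.

### B. Lemmas

The first lemma shows that revealing $F$ costs little and separates the users. Let $\Upsilon=(W,Z,\Gamma,N)$, where $N$ is the unsplit noise. It determines all signals and transcripts.

**Lemma 6.** *(a) $I(F;\Upsilon)\lesssim0$ and $I(F;U,Z)\lesssim0$.*

*(b) Given $(Z_k,\Pi_k,F)$, the variable $U_k$ is independent of $(U_{-k},Z,\Pi)$.*

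*Proof.* (a) Each entry of $F$ has second moment at most $2$, so its total differential entropy satisfies $h(F)\le cn$.

Given $\Upsilon$, the array $F$ is a translate of $(N_{kj}(i))$. Conditionally on $N_k(i)$, the vector $(N_{kj}(i))_{j\ne k}$ is Gaussian with a fixed nonsingular covariance, and these vectors are conditionally independent. Hence $h(F\mid\Upsilon)\ge-cn$.

By (15), $(U,Z)$ and the entries of $F$ before time $i$ determine $X(i)$. They are independent of the $N_{kj}(i)$. The chain rule gives $h(F\mid U,Z)\ge-cn$.

(b) Given $(U,Z)=(u,z)$, the density of $(\Pi,F)$ at $(\pi,f)$, with respect to counting measure times Lebesgue measure, has the form
$$\chi(\pi)\prod_j\psi_j(u_j,z_j,\pi_j,f).$$
Here $\chi$ checks the identities $A_k=\sum_jA_{kj}$. To define $\psi_j$, compute the signals of User $j$ from $(u_j,z_j,\pi_j,f)$ using (15). Then $\psi_j$ is the indicator that the resulting integer parts agree with $\pi_j$, multiplied by the Gaussian densities of the implied values of $N_{lj}(i)$.

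The conditional law of $U_k$ given $(U_{-k},Z,\Pi,F)$ is therefore proportional to its prior times $\psi_k$. It depends only on $(Z_k,\Pi_k,F)$. ∎

By part (a), adding $F$ to the conditioning changes any conditional entropy between discrete functions of $\Upsilon$ by at most $cn$.

**Lemma 7.** *For every $k$, $H(W_k,S\mid Z_k,\Pi_k)\lesssim0$.*

*Proof.* By Lemma 6,
$$H(W_k\mid Z_k,\Pi_k)\lesssim H(W_k\mid Z_k,\Pi_k,F)=H(W_k\mid U_{-k},Z,\Pi,F).$$
The last conditioning determines all other inputs and another user's estimate of $S$. By Fano's inequality, this entropy is $o(L)$.

Since $S-W_k$ is a function of $U_{-k}$, Lemma 6 also gives
$$H(S-W_k\mid Z_k,\Pi_k)\lesssim H(S-W_k\mid Z_k,\Pi_k,F)=H(S-W_k\mid U_k,Z_k,\Pi_k,F).$$
This is $o(L)$ by recovery at User $k$. ∎

Define
$$\phi(\mathcal A)=H(\Pi_{\mathcal A}\mid Z_{\mathcal A},S),$$
and let $\phi_j$ be its average over all sets of size $j$. By Lemma 7,
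$$\phi_K\gtrsim H(W\mid Z,S)=(K-1)L.\tag{16}$$
The next two lemmas express airtime and security through these averages.

**Lemma 8.** $\displaystyle \phi_1-\frac{\phi_K}{K}\lesssim n\rho-\frac{K-1}{K}L$.

*Proof.* Given $(U_k,Z_k,F)$, the sequence $A_k$ determines $Y_k$ and hence all of $\Pi_k$. Using Lemmas 7 and 6, and then (13),
$$\begin{aligned}L+\phi(\{k\})&\lesssim H(\Pi_k\mid Z_k)\lesssim H(\Pi_k\mid Z_k,F)\\&=I(U_k;\Pi_k\mid Z_k,F)+H(\Pi_k\mid U_k,Z_k,F)\\&\lesssim I(U_k;\Pi,F\mid Z)+n\rho .\end{aligned}$$
The last step also uses the independence of $U_k$ and $Z$. Because the $U_k$ are independent given $Z$,
$$\sum_kI(U_k;\Pi,F\mid Z)\le I(U;\Pi,F\mid Z)\lesssim H(\Pi\mid Z)\le L+\phi_K .$$
Summing over $k$ gives $KL+K\phi_1\lesssim L+\phi_K+Kn\rho$. ∎

**Lemma 9.** *If (3) holds, then*
$$dL\lesssim d\min\Big\{L_Z,\frac{L_{Z_\Sigma}}{K-1}\Big\}+\phi_{K-1}-\phi_t .$$

*Proof.* Take $\mathcal C\subset\mathcal D$ with $|\mathcal C|=t$ and $|\mathcal D|=K-1$. The $d$ inputs $W_{\mathcal D\setminus\mathcal C}$ are independent of $(W_{\mathcal C},S)$. By security, (13) and Lemma 7, in this order,
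$$\begin{aligned}dL&\lesssim H(W_{\mathcal D\setminus\mathcal C}\mid V_{\mathcal C},S)\lesssim H(W_{\mathcal D\setminus\mathcal C}\mid Z_{\mathcal C},\Pi_{\mathcal C},S)\\&\lesssim H(Z_{\mathcal D},\Pi_{\mathcal D}\mid Z_{\mathcal C},\Pi_{\mathcal C},S)\\&=H(Z_{\mathcal D}\mid Z_{\mathcal C})+\phi(\mathcal D)-\phi(\mathcal C).\end{aligned}$$
The key term is at most $dL_Z$.

Han's inequality [22] states that the average entropy per variable of a $j$-element subset is nonincreasing in $j$. Hence the average of the key term over $\mathcal C\subset\mathcal D$ is also at most $\frac d{K-1}H(Z_{\mathcal D})\le\frac d{K-1}L_{Z_\Sigma}$. Averaging over all pairs $(\mathcal C,\mathcal D)$ proves the lemma. ∎

The last lemma links these bounds. It is where genericity is needed.

**Lemma 10.** *We have $\phi_K\lesssim\phi_{K-1}$. Moreover, for every $1\le j\le K-2$,*
$$\phi_{K-1}-\phi_j\lesssim(K-2j)^+\Big(\phi_1-\frac{\phi_K}K\Big).\tag{17}$$

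*Proof.* By Lemma 5(a), $H(\Pi\mid\Pi_{\mathcal A})\lesssim0$ whenever $2|\mathcal A|\ge K$. For such $\mathcal A$ and any $\mathcal A'\supseteq\mathcal A$, it follows that $\phi(\mathcal A')\lesssim\phi(\mathcal A)$. This proves the first claim, and proves (17) when $2j\ge K$. Now let $2j<K$.

*Case $K\ge4$.* Fix $\mathcal D$ of size $K-1$, and put $\Psi=(Z_{\mathcal D},S)$. We claim that
$$\operatorname*{avg}_{\mathcal A\subseteq\mathcal D,\ |\mathcal A|=v}H(\Pi_{\mathcal A}\mid\Psi)\gtrsim\frac{2v}{K}H(\Pi\mid\Psi).\tag{18}$$
For even $K$, this follows from the preceding paragraph.

For odd $K$, take a relabeled copy $\mathcal A_1,\dots,\mathcal A_K$ of the family in Lemma 5(b) that lies inside $\mathcal D$. Let $\mathcal I_0$ be the whole space, and let $\mathcal I_e=\mathcal I_{e-1}\cap\mathcal P_{\mathcal A_e}$. The normals are independent, so $\mathcal I_{e-1}+\mathcal P_{\mathcal A_e}$ is the whole space and $\mathcal I_K=0$. By (14),
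$$H(\Pi\mid\Psi)+H([\mathcal I_e]\mid\Psi)\lesssim H([\mathcal I_{e-1}]\mid\Psi)+H(\Pi_{\mathcal A_e}\mid\Psi).$$
Summing over $e$ gives $\sum_eH(\Pi_{\mathcal A_e}\mid\Psi)\gtrsim(K-1)H(\Pi\mid\Psi)$. Averaging over all relabelings that map $[K-1]$ onto $\mathcal D$ proves (18).

By Han's inequality, (18) remains true with $v$ replaced by any smaller positive integer. For $\mathcal A\subseteq\mathcal D$, we have $\phi(\mathcal A)\ge H(\Pi_{\mathcal A}\mid\Psi)$, and also $H(\Pi\mid\Psi)\ge\phi(\mathcal D)$. Averaging over $\mathcal D$ yields
$$\phi_j\gtrsim\frac{2j}{K}\phi_{K-1},\qquad\phi_1\gtrsim\frac2K\phi_{K-1}.$$
Together with $\phi_K\lesssim\phi_{K-1}$, these give
$$\phi_{K-1}-\phi_j\lesssim(K-2j)\frac{\phi_{K-1}}{K}\lesssim(K-2j)\Big(\phi_1-\frac{\phi_K}K\Big).$$

*Case $K=3$, $j=1$.* For each pair $\{k,l\}$, apply (14) with $\Psi=(Z_k,Z_l,S)$. Since conditioning reduces entropy,
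$$\phi(\{k\})+\phi(\{l\})\gtrsim\phi(\{k,l\})+H([\mathcal P_k\cap\mathcal P_l]\mid Z,S).$$
By Lemma 5(b), the three lines $\mathcal P_k\cap\mathcal P_l$ span the whole space. Summing over the pairs gives $6\phi_1\gtrsim3\phi_2+\phi_3$, which is (17). ∎

### C. Lower Bounds on Airtime and Key Rates

Let $(\tau,R_Z,R_{Z_\Sigma})$ be achievable. Since $n/L\le(\tau+\epsilon)/\rho$, the terms hidden by $\lesssim$ vanish when we divide by $L$ and let first $L$ and then $P$ tend to infinity. We then let $\epsilon\to0$.

#### 1) Proof of $\tau\ge2(K-1)/K$

Lemma 10 with $j=1$ gives
$$\phi_K-\phi_1\lesssim(K-2)\Big(\phi_1-\frac{\phi_K}{K}\Big),$$
which rearranges to $\phi_1\gtrsim2\phi_K/K$. By Lemma 8 and (16),
$$n\rho\gtrsim\frac{\phi_K}{K}+\frac{K-1}{K}L\gtrsim\frac{2(K-1)}{K}L .$$
This argument does not use security, so it also gives the lower bound in the last sentence of Theorem 1.

#### 2) Proof of $R_Z\ge r(\tau)$ and $R_{Z_\Sigma}\ge(K-1)r(\tau)$

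Combining Lemma 9, Lemma 10 with $j=t$, and Lemma 8 gives
$$dL\lesssim d\min\Big\{L_Z,\frac{L_{Z_\Sigma}}{K-1}\Big\}+(K-2t)^+\Big(n\rho-\frac{K-1}KL\Big).$$
In the limit,
$$\min\Big\{R_Z,\frac{R_{Z_\Sigma}}{K-1}\Big\}\ge1-\frac{(K-2t)^+}{d}\Big(\tau-\frac{K-1}{K}\Big).$$
Key rates are nonnegative, so the left side is at least $r(\tau)$. This completes the proof of Theorem 1. ∎

## VI. Conclusion

We determined the high-SNR airtime and key rate region of DSA for almost every single-antenna full-duplex Gaussian network. The minimum airtime is $2(K-1)/K$ at every collusion level. With an honest majority, extra airtime replaces dealer keys at a fixed exchange rate until no dealer is needed. Without one, the key rates of the orthogonal model cannot be reduced at any finite airtime.

The scheme needs exact channel knowledge, a modulus that grows with the SNR, and the very high SNR typical of real interference alignment. Our results leave open the optimal tradeoffs for a fixed modulus, for imprecise channel knowledge, and at finite SNR.
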